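\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathscr{M}_{\boldsymbol r}}
\newcommand{\Err}{\mathscr{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title[Road traffic estimation with unknown variances]{Road traffic estimation with unknown variances:\\ oracle risk and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expected travel times on a finely subdivided road network can be estimated by a Laplacian smoother that weights each road by its estimated variance and is tuned by generalized cross-validation. Kamphuis, Mandjes and Serra stated a consistency theorem for such a procedure, for Gaussian data on a fixed network. This paper determines the size of the error, and lets the network grow.

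\noindent
For a modified procedure we show that the loss equals, to first order, the risk of an oracle that knows all variances and the best smoothing parameter. The result is non-asymptotic, requires six moments, and has constants that do not depend on the network. With $q$ roads of $r$ segments each, estimating the variances adds a remainder of order $q/r$, and this order is attained for skewed travel times. We deduce minimax rates for the means and the variances, including a transition from a one-dimensional to a two-dimensional rate on a street grid. We also show that the original variance estimator can diverge, and that after a small correction the original procedure attains its oracle rate.
\end{abstract}

\maketitle

\section{Introduction}

A driver who compares routes needs estimates of both the means and the variances of travel times. Kamphuis, Mandjes and Serra \cite{KMS} obtain these by cutting each road into short segments and smoothing the observed segment averages with the Laplacian of the resulting line graph. Every road has its own unknown variance, and the smoothing parameter $\lambda$ is selected by generalized cross-validation (GCV). Their Theorem~1 concerns Gaussian averages of $n$ measurements and at least $r$ segments per road. It states that means and variances are estimated consistently if $n=o(r^2)$ and $n\ll\lambda\ll r^2$. (All references to \cite{KMS} are to the arXiv version of October 2022.) The proof bounds the risk at a deterministic $\lambda$, and takes as known that GCV tracks the minimizer of the risk.

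This leaves open how accurate the data-driven estimator is. The question is not a standard one, because the estimated variances make the smoother nonlinear in the data, and because there are as many of them as there are roads. In a large network they may far outnumber the degrees of freedom of the best smoother.

The tuning of \emph{linear} smoothers is well understood. Li \cite{LI} proved asymptotic optimality of GCV for ridge regression. For ordered linear smoothers with a known common noise level, Kneip \cite{KNEIP} showed that Mallows' criterion has regret $O(\sqrt{R_*}+1)$, where $R_*$ is the oracle risk in units of the noise variance; see also \cite{CAO}. Bellec and Yang \cite{BY} reduced this to $O(1)$ by aggregation. Unequal variances are treated in \cite{AND,XH}, for estimators that remain linear. On graphs, minimax rates are known for a common noise level and a spectrum with a single growth exponent \cite{KZ1,KZ2}, and for neighborhood graphs \cite{GBT}. Closer to road traffic, \cite{BCSW} develops exact penalized regression on metric graphs, \cite{MPW} bounds the error of a weighted Laplacian smoother for given $\lambda$ and weights comparable to the true precisions, and \cite{KMS2} studies a different model based on probe vehicles. To our knowledge, none of these results covers a tuned smoother with a growing number of estimated weights.

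Our contributions are the following. Theorem~\ref{thm:main} replaces consistency by a two-sided finite-sample bound: with $q$ roads and high probability, the loss $\ell$ of our estimator satisfies
\[
|\ell-R_*|\leqslant K\big(\rho R_*+\sqrt{SR_*}+S\big),\qquad S\leqslant1+q/r .
\]
Here $R_*$ is the risk of the best smoother built from the true variances, $\rho$ is an explicit quantity that tends to zero in the setting of \cite{KMS}, and $K$ does not depend on the graph, the variances or the signal. The remainder is $q/r$, although $q$ parameters are estimated, and Proposition~\ref{prop:skew} shows that this order is attained. Theorem~\ref{thm:minimax} derives minimax rates and shows that $n=o(r^2)$ is necessary for estimating the variances. Some change to the procedure of \cite{KMS} is unavoidable, since its variance estimator can diverge under the hypotheses stated there (Proposition~\ref{prop:counter}). Theorem~\ref{thm:orig} shows that if only this defect is corrected, the original procedure already attains its oracle rate.

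Section~\ref{sec:model} sets up the model and Section~\ref{sec:inf} the estimator. The results are stated in Section~\ref{sec:perf} and discussed in Section~\ref{sec:disc}. All proofs are in the appendices.

\section{Notation, model, observations}\label{sec:model}

\subsection{The network}
Let $G$ be a connected graph with $q$ edges, called roads. Road $i$ is cut into $m_i=r_i+1$ segments. Put $N=\sum_im_i$ and $r=\min_ir_i$, and assume $r\geqslant3$. For $v\in\mathbb{R}^N$, $v_i\in\mathbb{R}^{m_i}$ denotes the part belonging to road $i$, and matrices are partitioned accordingly. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable.

Let $L_i$ be the Laplacian of the path on $m_i$ vertices. The line graph of the subdivided network has Laplacian
\[
\bar L=\diag(L_1,\dots,L_q)+J,
\]
where $J$ accounts for the links between segments that meet at an intersection. The matrix $J$ is positive semi-definite, and its nonzero rows belong to the $2q$ end segments.

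\subsection{The data}
With $\theta=(\sigma_1^2,\dots,\sigma_q^2)$, the segment averages are modeled as
\begin{equation}\label{eq:model}
X=\mu+\Sigma^{1/2}\xi,\qquad \Sigma=\Sigma(\theta)=n^{-1}\diag(\sigma_1^2I_{m_1},\dots,\sigma_q^2I_{m_q}).
\end{equation}
The entries of $\xi$ are independent, with mean $0$, variance $1$, and $p$-th absolute moment at most $\kappa$, for some $p\geqslant6$. The model of \cite{KMS} is the Gaussian case.

\subsection{Classes of signals}
Put $P_i(\mu)=\mu_i^\top L_i\mu_i$ and, for $C>0$,
\[
\M(C)=\big\{\mu:\max_ir_iP_i(\mu)\leqslant C^2\big\},\qquad
\M^+(C)=\big\{\mu\in\M(C):\mu^\top\bar L\mu\leqslant2qC^2/r\big\}.
\]
The first class is that of \cite{KMS}. It allows arbitrary jumps at intersections, so the bound on $\mu^\top\bar L\mu$ used in \cite{KMS} is an additional assumption, which defines the second class.

\section{Inference on the model parameters}\label{sec:inf}

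\subsection{The expected travel times}
For a penalty matrix $Q$, define
\[
H_Q(\lambda,\theta)=\big(I+\lambda\Sigma(\theta)Q\big)^{-1},\qquad\lambda\in(0,\infty],
\]
where the value at $\infty$ is a limit. For $Q=\bar L$, the vector $H_Q(\lambda,\theta)X$ is the posterior mean of \cite{KMS}. To accommodate jumps and unequal resolutions we also allow
\[
L^{\rm d}=\diag(r_1^{4/3}L_1,\dots,r_q^{4/3}L_q).
\]
The set $\mathscr Q$ of penalties in use is either $\{\bar L\}$ or $\{\bar L,L^{\rm d}\}$.

\subsection{The variances}
The estimator of $\sigma_i^2$ in \cite{KMS} is
\begin{equation}\label{eq:old}
\tilde\sigma_i^2(\lambda)=\frac{n\,\|(I-H_i)X_i\|^2}{\tr(I-H_i)},
\end{equation}
where $H_i$ is the $i$-th diagonal block of $(I+\lambda\bar L/n)^{-1}$. This block does not reproduce constants, with the following consequence.

\begin{proposition}\label{prop:counter}
Let $G$ be a path of two roads, and let $r_1=r_2=r$, $\mu=\one$, $\sigma_1=\sigma_2=1$ and $n=\lfloor r^{3/2}\rfloor$. Then $\inf_{\lambda\geqslant n}\tilde\sigma_1^2(\lambda)\to\infty$ in probability as $r\to\infty$.
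\end{proposition}

With Gaussian errors this example meets all hypotheses of \cite[Theorem~1]{KMS}. We use instead the second-difference estimator of \cite{GSJ},
\[
\hat\sigma_i^2=\frac n{6(m_i-2)}\sum_{j=2}^{m_i-1}\big(X_{i,j-1}-2X_{i,j}+X_{i,j+1}\big)^2,\qquad\hat\theta=(\hat\sigma_1^2,\dots,\hat\sigma_q^2).
\]

\subsection{The parameter $\lambda$, and the final estimator}
Write $\hat H=H_Q(\lambda,\hat\theta)$. We apply GCV to the standardized residuals:
\[
\Gamma(Q,\lambda)=\frac{(X-\hat HX)^\top\Sigma(\hat\theta)^{-1}(X-\hat HX)}{(1-\tr\hat H/N)^2}.
\]
Let $(\hat Q,\hat\lambda)$ minimize $\Gamma$ over all $Q\in\mathscr Q$ and $\lambda\in(0,\infty]$ with $\tr\hat H\leqslant N/2$. This set is compact and nonempty. The estimator is
\[
\hat\mu=H_{\hat Q}(\hat\lambda,\hat\theta)X;
\]
if some $\hat\sigma_i$ vanishes we put $\hat\mu=X$. It uses no knowledge of $C$, $p$, $\kappa$ or the size of the variances.

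\section{Performance of the procedure}\label{sec:perf}

\subsection{Comparison with the oracle}
The loss and the oracle risk are
\[
\ell(v)=(v-\mu)^\top\Sigma^{-1}(v-\mu),\qquad R_Q(\lambda)=\E\,\ell\big(H_Q(\lambda,\theta)X\big),\qquad R_*=\inf_{Q\in\mathscr Q,\,\lambda}R_Q(\lambda).
\]
Let $\omega=q^{2/p}$; for Gaussian errors one may take $\omega=\sqrt{\log(3q)}$ instead. Define
\[
\gamma_i=\frac{nP_i(\mu)}{m_i\sigma_i^2},\qquad \rho=\max_i\gamma_i+\frac{\omega}{\sqrt r}+\frac{R_*}N,\qquad S=1+\sum_{i=1}^q\frac1{r_i}.
\]

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there are $K,\rho_0>0$, depending only on $\alpha,p,\kappa$, with the following property. For all $G$, $(r_i)$, $n$, $\theta$ and $\mu$ with $\rho\leqslant\rho_0$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\big|\ell(\hat\mu)-R_*\big|\leqslant K\big(\rho R_*+\sqrt{SR_*}+S\big)\qquad\text{and}\qquad\max_i\big|\hat\sigma_i^2/\sigma_i^2-1\big|\leqslant K\rho .
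\end{equation}
Moreover, $\E(\hat\sigma_i^2/\sigma_i^2-1)^2\leqslant K(r_i^{-1}+\gamma_i^2)$ for every $i$, whatever the value of $\rho$.
\end{theorem}

In particular, $\ell(\hat\mu)/R_*\to1$ in probability whenever $\rho\to0$ and $S=o(R_*)$. For Gaussian errors the number of roads may be $e^{o(r)}$. The degrees of $G$ and the ratios between variances are unrestricted. If $q$, $\theta$ and $C$ are fixed, $\mu\in\M(C)$, $n=o(r^2)$ and both penalties are used, then $\rho\to0$ by \eqref{eq:rho} below. Thus \eqref{eq:main} gives the consistency of means and variances on the whole class of \cite{KMS}.

The term $q/r$ in $S$ cannot be removed for this estimator, whatever rule selects $\lambda$. The reason is the bias of weighted means under skewed errors, known from weighted least squares with replicates \cite{CC}.

\begin{proposition}\label{prop:skew}
Let $r_i=r$ and $\sigma_i=1$ for all $i$, let $\mu$ be constant, and let the entries of $\xi$ have a fixed common law with third moment $\kappa_3\neq0$. Suppose that $r\to\infty$, $q/r\to\infty$ and $q=o(r^{p/4})$. Then $R_*=1$ and $\rho\to0$, whereas
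\[
\inf_{Q,\lambda}\ell\big(H_Q(\lambda,\hat\theta)X\big)\geqslant\big(\kappa_3^2+o_P(1)\big)\,q/r .
\]
\end{proposition}

\subsection{Minimax rates}
Put $y=nrC^2$ and
\[
\mathscr R_1=\sum_{i=1}^q\big(1+(nr_iC^2)^{1/3}\big),\qquad\mathscr R_2=1+q\min\{y^{1/3},y^{1/2}\}.
\]
By a \emph{grid} we mean the $k\times k$ square lattice, $k\geqslant2$, with $r_i=r$ for all $i$.

\begin{theorem}\label{thm:minimax}
Let both penalties be used, and let $0<\sigma_-\leqslant\sigma_i\leqslant\sigma_+$ for all $i$. There are $K,c>0$, depending only on $\alpha,p,\kappa,\sigma_\pm$, such that if $nC^2/r^2+\omega^2/r\leqslant c$, then with probability at least $1-\alpha$:
\begin{itemize}
\item[(i)] $\ell(\hat\mu)\leqslant K\mathscr R_1$ if $\mu\in\M(C)$, on any network;
\item[(ii)] $\ell(\hat\mu)\leqslant K(\mathscr R_2+q/r)$ if $\mu\in\M^+(C)$ and the network is a grid.
\end{itemize}
Conversely, for Gaussian errors there is an absolute constant $c'>0$ such that:
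\begin{itemize}
\item[(iii)] if $nC^2\leqslant r^2$ and all $\sigma_i$ are known to equal $1$, then every estimator $\check\mu$ satisfies $\sup_\mu\P(\ell(\check\mu)\geqslant c'\mathscr R_1)\geqslant c'$ over $\M(C)$, and on a grid $\sup_\mu\P(\ell(\check\mu)\geqslant c'\mathscr R_2)\geqslant c'$ over $\M^+(C)$;
\item[(iv)] for all $n,C,i$, every estimator $\check\sigma_i^2$ satisfies
\[
\sup_{\mu\in\M(C),\ \theta\in[1,2]^q}\P\Big(|\check\sigma_i^2-\sigma_i^2|\geqslant c'\min\big\{1,\,r_i^{-1/2}+nC^2r_i^{-2}\big\}\Big)\geqslant c'.
\]
\end{itemize}
\end{theorem}

Hence $\hat\mu$ and all $\hat\sigma_i^2$ are simultaneously minimax in rate over $\M(C)$. For equal resolutions, (i) gives the mean squared error $N^{-1}\|\hat\mu-\mu\|^2=O_P((nr)^{-1}+(C/nr)^{2/3})$, the classical rate for a single road. On a grid, $\hat\mu$ is also minimax over $\M^+(C)$ provided $nC^2\geqslant r^{-3}$ or $q\leqslant r$. For small $y$ the loss is then of order $1+q\sqrt y$, below the cost $q$ of estimating one level per road. This gain comes from pooling across intersections, and to see it one needs a remainder in \eqref{eq:main} that is smaller than $q$.

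\subsection{The original procedure}
Our last result keeps the penalty, the unweighted criterion and the $\lambda$-dependent variances of \cite{KMS}. The only change is that $H_i$ in \eqref{eq:old} is replaced by $(I+\lambda L_i/n)^{-1}$. Let $\tilde\theta(\lambda)$ collect the resulting estimates and put $\tilde H(\lambda)=H_{\bar L}(\lambda,\tilde\theta(\lambda))$.

\begin{theorem}\label{thm:orig}
Fix $G,\theta,C,p,\kappa$, and let $\mu\in\M(C)$. Let $\Lambda=[\lambda_-,\lambda_+]$ with $n=o(\lambda_-)$ and $\lambda_+=o(r^2)$ as $r\to\infty$. If $\tilde\lambda$ minimizes $\|X-\tilde HX\|^2/(1-\tr\tilde H/N)^2$ over $\Lambda$, then $\tilde\theta(\tilde\lambda)\to\theta$ in probability and
\[
\ell\big(\tilde H(\tilde\lambda)X\big)=O_P\big(\min_{\lambda\in\Lambda}R_{\bar L}(\lambda)\big).
\]
In particular, if $\mu\in\M^+(C)$, $\max_ir_i=O(r)$ and $n^{1/3}r^{4/3}\in\Lambda$, the mean squared error is $O_P((nr)^{-2/3})$.
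\end{theorem}

\section{Discussion and concluding remarks}\label{sec:disc}

The proofs use the network through one fact: however the roads are joined, each diagonal block of the smoother is a rank-two perturbation of the smoother of an isolated road. This controls the trace of a block by its Frobenius norm, which in turn controls the effect of wrong weights. The resulting perturbation bound, Lemma~\ref{lem:pert}, is deterministic. The same data can therefore supply the weights, select $\lambda$ and be smoothed.

Our bounds on the loss hold in probability, not in expectation, and they need independent errors. Proposition~\ref{prop:skew} concerns the plug-in smoother under skewed errors. We do not know whether $q/r$ can be lowered for symmetric errors, and on a grid this term leaves a gap between our upper and lower bounds when $nC^2\ll r^{-3}$ and $q\gg r$. The coverage of the credible intervals used for route selection in \cite{KMS} is not addressed here.

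\appendix
\section{Auxiliary results}

Below, $K$ and $c$ are positive constants that may change from line to line, with the dependence stated in the result being proved. We use Whittle's inequalities \cite{WH}: for every matrix $M$, vector $v$ and $2\leqslant a\leqslant p/2$,
\begin{equation}\label{eq:whittle}
\|\xi^\top M\xi-\tr M\|_a\leqslant K\|M\|_F,\qquad\|v^\top\xi\|_p\leqslant K\|v\|.
\end{equation}

Fix a penalty $Q=\diag(a_iL_i)+J_Q$, where $J_Q$ is $J$ or $0$. All inequalities extend to $\lambda=\infty$ by continuity. Put $\nu=\Sigma^{-1/2}\mu$ and
\[
A=\big(I+\lambda\Sigma^{1/2}Q\Sigma^{1/2}\big)^{-1},\qquad b=(I-A)\nu,\qquad f=A\xi-b,
\]
\[
d=\tr A,\qquad d_i=\tr A_{ii},\qquad F=\|A\|_F,\qquad F_i=\|A_{ii}\|_F.
\]
Then $\ell(H_Q(\lambda,\theta)X)=\|f\|^2$ and $R:=R_Q(\lambda)=\|b\|^2+F^2$. As $Q\one=0$, we have $R\geqslant1$. The inequality $x^2/(1+x)^2\leqslant x/4$ gives
\begin{equation}\label{eq:bias}
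\|b\|^2\leqslant\tfrac14\lambda\,\mu^\top Q\mu .
\end{equation}
We compare $A$ with $B=\diag(B_i)$, where $B_i=(I+t_iL_i)^{-1}$ and $t_i=\lambda a_i\sigma_i^2/n$. Put $B_i^\circ=B_i-\one\one^\top/m_i$ and $z_i=m_i^{-1/2}\one^\top\xi_i$, so that $\xi_i^\top B_i\xi_i=z_i^2+\xi_i^\top B_i^\circ\xi_i$.

\begin{lemma}\label{lem:spec}
The following hold with absolute constants.
\begin{itemize}
\item[(a)] $A\preceq B$, $\ 0\leqslant\tr B_i-d_i\leqslant2$, and $\tr B_i\leqslant1+m_it_i^{-1/2}$.
\item[(b)] $\|B_i^\circ\|_F\leqslant KF_i$ and $d_i+\tr B_i^\circ\leqslant K(F_i+F_i^2)$; hence $d\leqslant K(\sqrt qF+F^2)$. If $t_i\leqslant1$, then $F_i^2\geqslant cm_i$.
\item[(c)] If $r\geqslant K$ and $d\leqslant3N/5$, then $F^2-d^2/N\geqslant cF^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $B-A=\lambda B\Sigma^{1/2}J_Q\Sigma^{1/2}A$ is positive semi-definite. Since $B$ is block diagonal and $J_Q$ has at most two nonzero rows per road, $B-A$ has rank at most $2q$, and $B_i-A_{ii}$ has rank at most $2$.

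Fix $i$ and put $m=m_i$, $x=m/\sqrt{t_i}$. The eigenvalues of $B_i$ are $\eta_j=(1+4t_i\sin^2(\pi j/2m))^{-1}$ for $0\leqslant j<m$, and
\[
(1+\pi^2j^2/x^2)^{-1}\leqslant\eta_j\leqslant(1+4j^2/x^2)^{-1}.
\]
By Weyl's inequalities, the decreasingly ordered eigenvalues of $A_{ii}$ satisfy $\eta_{j+2}\leqslant\tilde\eta_j\leqslant\eta_j$, where $\eta_m=\eta_{m+1}=0$. Consequently
\begin{equation}\label{eq:sums}
\tr B_i^\circ=\sum_{j\geqslant1}\eta_j\leqslant\min\{m,x,x^2\},\qquad F_i^2\geqslant\sum_{j\geqslant2}\eta_j^2\geqslant c\min\{m,x,x^4\}.
\end{equation}
For the last bound, keep the term $j=2$ if $x\leqslant3$, and the terms with $j\leqslant x$ otherwise. Part (a) follows. By \eqref{eq:sums}, $\tr B_i^\circ$ is at most $KF_i$ if $x\leqslant1$ and at most $KF_i^2$ if $x\geqslant1$. Also $d_i\leqslant\tilde\eta_0+\tr B_i^\circ\leqslant F_i+\tr B_i^\circ$, and $\eta_1\leqslant4\eta_2$ gives $\|B_i^\circ\|_F^2\leqslant17F_i^2$. Since $\sum_iF_i^2\leqslant F^2$, and $x\geqslant m$ when $t_i\leqslant1$, we obtain (b).

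For (c), note that $\eta_j\geqslant4/5$ for $0\leqslant j\leqslant x/(2\pi)$. By \eqref{eq:sums}, at least $c_1\tr B_i$ eigenvalues of $B_i$ are therefore at least $4/5$, for an absolute $c_1>0$. So at least $c_1d-2q$ eigenvalues of $A$ are at least $4/5$. Now $F^2-d^2/N$ is the sum of squared deviations of the eigenvalues of $A$ from their mean $d/N\leqslant3/5$. If $c_1d\geqslant4q$, it is at least $c_1d/50\geqslant c_1F^2/50$. Otherwise $F^2\leqslant d\leqslant Kq$, and (b) gives $d^2/N\leqslant KqF^2/N\leqslant KF^2/r\leqslant F^2/2$.
\end{proof}

Let $T=T(\lambda)\in\mathbb{R}^{3q+2}$ have the coordinates
\[
\xi_i^\top(A\xi)_i-d_i,\quad\xi_i^\top b_i,\quad\xi_i^\top B_i^\circ\xi_i-\tr B_i^\circ\quad(1\leqslant i\leqslant q),\qquad\xi^\top f-d,\qquad\|f\|^2-R.
\]
The next lemma is a vector-valued form of the chaining argument for ordered smoothers \cite{KNEIP,CAO,BY}.

\begin{lemma}\label{lem:chain}
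For every $R_0>0$, $\ \E\sup_\lambda\|T(\lambda)\|\,(1+R_Q(\lambda)/R_0)^{-3/4}\leqslant K\sqrt{R_0}$.
\end{lemma}

\begin{proof}
The function $\Theta(\lambda)=\|b\|^2-F^2-\sum_i\|B_i^\circ\|_F^2$ is continuous and strictly increasing, and $|\Theta|\leqslant KR$ by Lemma~\ref{lem:spec}(b). Let $\lambda<\lambda'$, and mark quantities at $\lambda'$ by a prime. Applying $(x-x')^2\leqslant|x^2-x'^2|$, for $x,x'\geqslant0$, to the eigenvalues gives
\[
\|A-A'\|_F^2+\|b-b'\|^2+\sum_i\|B_i^\circ-B_i^{\circ\prime}\|_F^2\leqslant\Theta'-\Theta.
\]
Furthermore $\|f\|^2-R=\xi^\top A^2\xi-\tr A^2-2\xi^\top Ab$, with $\|A^2-A'^2\|_F\leqslant2\|A-A'\|_F$ and $\|Ab-A'b'\|=\|(I-A-A')(b'-b)\|\leqslant\|b-b'\|$. Apply \eqref{eq:whittle} to each coordinate, and Minkowski's inequality in $L^{3/2}$ to the sum of their squares. This yields
\[
\big\|\,\|T\|\,\big\|_3\leqslant K\sqrt R,\qquad\big\|\,\|T-T'\|\,\big\|_3\leqslant K\sqrt{\Theta'-\Theta}.
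\]
On $\{\lambda:R\leqslant x\}$, the function $\Theta$ takes values in an interval of length at most $Kx$. Chain along the dyadic partitions of this interval. At level $j$, the largest of the $2^j$ increments has $L^3$ norm at most $K2^{j/3}(x2^{-j})^{1/2}$, which is summable. By continuity of $T$, we get $\E\sup_{R\leqslant x}\|T\|\leqslant K\sqrt x$. Splitting according to $2^j\leqslant1+R/R_0<2^{j+1}$ bounds the expectation in the lemma by $K\sqrt{R_0}\sum_j2^{j/2-3j/4}$.
\end{proof}

Now let $\theta'$ be any vector of positive working variances, possibly depending on $X$ and $\lambda$. Write $\Sigma\,\Sigma(\theta')^{-1}=W=I+\Delta$, where $\Delta=\diag(\delta_iI_{m_i})$. Define
\[
\hat A=\Sigma^{-1/2}H_Q(\lambda,\theta')\Sigma^{1/2}=(A^{-1}+\Delta)^{-1}W,\qquad\hat f=\hat A(\nu+\xi)-\nu,\qquad\hat d=\tr\hat A.
\]
Thus $\ell(H_Q(\lambda,\theta')X)=\|\hat f\|^2$. Finally put $\bar\delta=\max_i|\delta_i|$ and
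\[
V^2=1+\sum_i\delta_i^2(1+z_i^2),\qquad\Err=\bar\delta R+V\big(\sqrt R+\|T\|\big)+V^2.
\]

\begin{lemma}\label{lem:pert}
If $\bar\delta\leqslant1/2$, then $|\hat d-d|\leqslant\bar\delta d$ and, with an absolute constant $K$,
\[
\big|\|\hat f\|^2-R\big|+|\hat f^\top W\hat f-R|+|\xi^\top W\hat f-d|+|\hat d-d|+(\hat f-f)^\top A^{-1}(\hat f-f)\leqslant K\Err .
\]
\end{lemma}

\begin{proof}
Write $M=\Sigma^{1/2}Q\Sigma^{1/2}$. The matrix $\hat A$ is similar, through $W^{1/2}$, to $(I+\lambda W^{-1/2}MW^{-1/2})^{-1}$. By the Courant--Fischer theorem, the ordered eigenvalues of $W^{-1/2}MW^{-1/2}$ are those of $M$ multiplied by factors between $(1+\bar\delta)^{-1}$ and $(1-\bar\delta)^{-1}$. Hence $|\hat d-d|\leqslant\bar\delta d$. The similarity also gives $\|I-\hat A\|\leqslant\sqrt3$.

With $g=\hat f-f$, the definition of $\hat A$ yields
\begin{equation}\label{eq:res}
\hat A-A=A\Delta(I-\hat A),\qquad g=A\Delta(\xi-\hat f).
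\end{equation}
By Lemma~\ref{lem:spec}(b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
\sum_i|\delta_i|(d_i+\tr B_i^\circ)\leqslant K(VF+\bar\delta F^2)\leqslant K\Err .
\end{equation}
From \eqref{eq:res} we get $\|\hat A\|_F\leqslant2F$ and $|\hat d-d|\leqslant\sum_i|\delta_i|d_i+\bar\delta F\|\hat A\|_F\leqslant K\Err$.

Next let $D^2=(\Delta\xi)^\top A(\Delta\xi)$. Using $A\preceq B$ and \eqref{eq:key},
\[
D^2\leqslant\sum_i\delta_i^2\big(z_i^2+\xi_i^\top B_i^\circ\xi_i\big)\leqslant V^2+K\bar\delta\Err+\bar\delta V\|T\|\leqslant V^2+K\bar\delta\Err .
\]
Since $\|f\|^2\leqslant R+\|T\|$, we have $\bar\delta\|f\|^2\leqslant\Err$ and $V\|f\|\leqslant2\Err$. Put $N_g^2=g^\top A^{-1}g\geqslant\|g\|^2$. By \eqref{eq:res},
\[
N_g^2=g^\top\Delta(\xi-f-g)\leqslant N_g(D+\bar\delta\|f\|)+\tfrac12N_g^2 .
\]
So $N_g^2\leqslant K(V^2+\bar\delta\Err)\leqslant K\Err$, and
\[
\|f\|N_g\leqslant KV\|f\|+K(\bar\delta\|f\|^2\Err)^{1/2}\leqslant K\Err .
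\]
It follows that $|\|\hat f\|^2-R|\leqslant\|T\|+2\|f\|N_g+N_g^2\leqslant K\Err$, and then $|\hat f^\top\Delta\hat f|\leqslant\bar\delta\|\hat f\|^2\leqslant K\Err$.

It remains to treat the cross term. By \eqref{eq:res},
\[
\xi^\top W\hat f-d=(\xi^\top f-d)+2\xi^\top\Delta A\xi-\xi^\top\Delta b+\xi^\top\Delta g-(A\xi)^\top\Delta\hat f .
\]
The first three terms are together at most $2\sum_i|\delta_i|d_i+4V\|T\|$ in absolute value. The fourth is at most $DN_g$, and the fifth at most $\bar\delta(\|f\|+\|b\|)\|\hat f\|$. Each of these bounds is at most $K\Err$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $u_i=\hat\sigma_i^2/\sigma_i^2-1$ and $\beta_i=\E u_i$. Then
\[
0\leqslant\beta_i\leqslant2\gamma_i,\qquad\|u_i\|_{p/2}\leqslant K(m_i^{-1/2}+\beta_i),\qquad\sum_im_i\min\{\beta_i,1\}\leqslant KR_* .
\]
If $\rho\leqslant1$, then $\max_i|u_i|\leqslant K\rho$ with probability at least $1-\alpha/4$.
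\end{lemma}

\begin{proof}
Let $L_i'$ be $L_i$ without its first and last row, and $M_i=L_i'^\top L_i'/(6(m_i-2))$. Then $\tr M_i=1$, $\|M_i\|\leqslant6/m_i$, and
\[
u_i=\beta_i+2\nu_i^\top M_i\xi_i+(\xi_i^\top M_i\xi_i-1),\qquad\beta_i=\nu_i^\top M_i\nu_i .
\]
The bound $\beta_i\leqslant2\gamma_i$ follows from $L_i^2\preceq4L_i$. As $\|M_i\|_F^2\leqslant6/m_i$ and $\|M_i\nu_i\|^2\leqslant6\beta_i/m_i$, \eqref{eq:whittle} gives $\|u_i-\beta_i\|_{p/2}\leqslant K\sqrt{(1+\beta_i)/m_i}$. This proves the moment bound. A union bound with Markov's inequality proves the last claim for $\omega=q^{2/p}$. For Gaussian errors, use instead the normal tail bound and the inequality
\[
\P\big(|\xi_i^\top M_i\xi_i-1|>2\|M_i\|_F\sqrt x+2\|M_i\|x\big)\leqslant2e^{-x}
\]
of \cite[Lemma~1]{LM}, with $x=\log(16q/\alpha)$.

Finally, take any $Q$ and $\lambda$. The rows of $\lambda\Sigma^{1/2}Q\Sigma^{1/2}(\nu-b)=b$ at the interior segments of road $i$ give $\|L_i'(\nu_i-b_i)\|\leqslant\|b_i\|/t_i$. If $t_i\geqslant1$, then $\|L_i'\nu_i\|\leqslant5\|b_i\|$, so that $m_i\beta_i\leqslant K\|b_i\|^2$. If $t_i<1$, then $m_i\leqslant KF_i^2$ by Lemma~\ref{lem:spec}(b). Sum over $i$, and take the infimum over $Q$ and $\lambda$.
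\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about the variances are contained in Lemma~\ref{lem:var}. We apply Lemma~\ref{lem:pert} with $\theta'=\hat\theta$. The constants below do not depend on $\rho_0$, which is taken small enough at the end. Put
\[
R_0=R_*+S,\qquad S'=S+\rho^2R_*,\qquad\Psi=\rho R_0+\sqrt{S'R_0},\qquad\zeta=1+R/R_0 .
\]
Then $1\leqslant S'\leqslant R_0$, $\ 1\leqslant\Psi\leqslant2R_0$ and $q+R_0\leqslant K\rho N$.

\smallskip\noindent\emph{Step 1: a good event.} We have $\beta_i\leqslant1$, so Lemma~\ref{lem:var} gives $\sum_i\beta_i^2\leqslant KR_*/r\leqslant K\rho^2R_*$. By H\"older's inequality and \eqref{eq:whittle},
\[
\E\sum_iu_i^2(1+z_i^2)\leqslant K\sum_i\|u_i\|_3^2\leqslant KS',
\]
\[
\E\Big(\big|\|\xi\|^2-N\big|+\sum_i|u_i|\|\xi_i\|^2\Big)\leqslant K\Big(\sqrt N+\sum_i(\sqrt{m_i}+m_i\beta_i)\Big)\leqslant K(\sqrt{qN}+R_*).
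\]
Note that $\delta_i=-u_i/(1+u_i)$, and put $s=\xi^\top W\xi$. By Lemmas~\ref{lem:chain} and~\ref{lem:var} and Markov's inequality, there is an event of probability at least $1-\alpha$ on which $\max_i|u_i|\leqslant K\rho$ and, for all $Q\in\mathscr Q$ and all $\lambda$,
\[
\bar\delta\leqslant K\rho\leqslant\tfrac16,\qquad V^2\leqslant KS',\qquad|s-N|\leqslant K(\sqrt{qN}+R_*),\qquad\|T\|\leqslant K\sqrt{R_0}\,\zeta^{3/4}.
\]
We work on this event. There,
\[
\Err\leqslant KE,\qquad\text{where }E=\rho R+\sqrt{S'R_0}\,\zeta^{3/4}.
\]

\smallskip\noindent\emph{Step 2: expansion of the criterion.} We have $|s/N-1|\leqslant K\rho$. Since $q^2/N\leqslant\sum_im_i^{-1}\leqslant S$ and $\sqrt qR_*/N\leqslant\sqrt{R_*/r}$, also $\sqrt q\,|s/N-1|\leqslant K\sqrt{S'}$. Lemma~\ref{lem:spec}(b) then gives
\[
|s/N-1|\,d\leqslant K\big(\sqrt{S'R}+\rho R\big)\leqslant KE.
\]
The numerator of $\Gamma$ equals $(\xi-\hat f)^\top W(\xi-\hat f)$, so that
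\begin{equation}\label{eq:ident}
(1-\hat d/N)^2(\Gamma-s)=\hat f^\top W\hat f-2\xi^\top W\hat f+\frac sN\Big(2\hat d-\frac{\hat d^2}N\Big).
\end{equation}
The map $x\mapsto2x-x^2/N$ is $2$-Lipschitz on $[0,N]$. By Lemma~\ref{lem:pert}, for all $Q$ and $\lambda$,
\begin{equation}\label{eq:gcv}
\big|(1-\hat d/N)^2(\Gamma-s)-(R-d^2/N)\big|\leqslant KE .
\end{equation}

\smallskip\noindent\emph{Step 3: the minimum value.} Choose a deterministic pair $(Q,\lambda)$ with $R\leqslant R_*+1$. For this pair $E\leqslant2\Psi$, and $\hat d\leqslant2d\leqslant K(q+R)\leqslant K\rho N\leqslant N/2$. The pair thus takes part in the minimization, and \eqref{eq:gcv} yields
\[
\Gamma(\hat Q,\hat\lambda)-s\leqslant(1+K\rho)(R_*+1+K\Psi)\leqslant R_*+K\Psi .
\]

\smallskip\noindent\emph{Step 4: the minimizer.} From now on all quantities are evaluated at $(\hat Q,\hat\lambda)$. By Step~3 and \eqref{eq:gcv},
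\begin{equation}\label{eq:sel}
R-d^2/N\leqslant R_*+K\Psi+KE .
\end{equation}
As $d\leqslant\frac65\hat d\leqslant3N/5$ and $r\geqslant\rho_0^{-2}$, Lemma~\ref{lem:spec}(c) shows that the left side is at least $cR$. Hence
\[
cR\leqslant KR_0+K\rho R+KR_0\zeta^{3/4},
\]
which for small $\rho_0$ forces $\zeta\leqslant K$. Therefore $E\leqslant K\Psi$, and Lemma~\ref{lem:spec}(b) gives $d^2/N\leqslant KR(q+R)/N\leqslant K\rho R_0$. Inserting these bounds in \eqref{eq:sel}, we find $R_*\leqslant R\leqslant R_*+K\Psi$. Lemma~\ref{lem:pert} gives $|\ell(\hat\mu)-R|\leqslant K\Psi$. Finally, $\Psi\leqslant K(\rho R_*+\sqrt{SR_*}+S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Take $Q=L^{\rm d}$ and $\lambda=n^{1/3}C^{-4/3}$. By \eqref{eq:bias} and Lemma~\ref{lem:spec}(a),
\[
R_*\leqslant\sum_i\Big(\tfrac14\lambda r_i^{1/3}C^2+1+\frac{m_i\sqrt n}{\sigma_ir_i^{2/3}\sqrt\lambda}\Big)\leqslant K\mathscr R_1 .
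\]
Since $\gamma_i\leqslant KnC^2/r_i^2$, it follows for $nC^2\leqslant r^2$ that
\begin{equation}\label{eq:rho}
\rho\leqslant K\big((nC^2/r^2)^{1/3}+\omega/\sqrt r\big).
\end{equation}
So Theorem~\ref{thm:main} applies and gives $\ell(\hat\mu)\leqslant K(R_*+S)$. Here $S\leqslant2q\leqslant2\mathscr R_1$.

\smallskip
(ii) In view of (i), it suffices to show that $R_*\leqslant1+Kq\sqrt y$. Let $\chi_0\leqslant\chi_1\leqslant\cdots$ be the eigenvalues of $\bar L$. We claim that
\begin{equation}\label{eq:grid}
\chi_j\geqslant cj/(qr^2).
\end{equation}
The Laplacian $L_G$ of the lattice has eigenvalues $4\sin^2(\pi a/2k)+4\sin^2(\pi a'/2k)$ for $0\leqslant a,a'<k$. Counted from $0$ in increasing order, the $j$-th of them is at least $cj/q$. At every intersection fix one adjacent segment, and for $v\in\mathbb{R}^N$ let $v^G\in\mathbb{R}^{k^2}$ list the values of $v$ on these segments. The segments fixed at the two ends of a road are joined, through that road, by a path of at most $r+2$ links. Each link lies on a bounded number of these paths. By the Cauchy--Schwarz inequality,
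\[
(v^G)^\top L_Gv^G\leqslant Kr\,v^\top\bar Lv,\qquad\|v\|^2\leqslant Kr\|v^G\|^2+Kr^2\,v^\top\bar Lv .
\]
If $1\leqslant j<k^2$ and $v^G$ is orthogonal to the first $j$ eigenvectors of $L_G$, these bounds give $\|v\|^2\leqslant K(qr^2/j)\,v^\top\bar Lv$. So \eqref{eq:grid} holds for $j<k^2$ by the Courant--Fischer theorem, and for $j<q\leqslant2k^2$ by monotonicity. For $j\geqslant q$ it follows from $\bar L\succeq\diag(L_i)$, which gives $\chi_j\geqslant4\lfloor j/q\rfloor^2/(r+1)^2$.

For $Q=\bar L$, \eqref{eq:grid} and \eqref{eq:bias} yield
\[
F^2\leqslant\sum_{j\geqslant0}\Big(1+\frac{c\lambda j}{nqr^2}\Big)^{-2}\leqslant1+\frac{Knqr^2}\lambda,\qquad\|b\|^2\leqslant\frac{\lambda qC^2}{2r}.
\]
Now take $\lambda=\sqrt{nr^3}/C$.

\smallskip
(iii) We use Assouad's method \cite{TSY}. Suppose that the class contains all vectors $n^{-1/2}\sum_{j=1}^M\pm\phi_j$, where the $\phi_j$ are orthonormal, and draw the signs uniformly. The loss of $\check\mu$ is at least the number of $j$ for which $\phi_j^\top\check\mu$ fails to have the correct sign. Given $X$ the signs are independent, and each is missed with at least the probability with which the Bayes rule misses it. So this number stochastically dominates a binomial variable with $M$ trials and success probability $\P(\mathscr N(0,1)>1)>0.15$. Hence $\sup_\mu\P(\ell(\check\mu)\geqslant M/10)\geqslant c$.

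For $\M(C)$, take on road $i$ the first $k_i=1+\lfloor(nr_iC^2/\pi^2)^{1/3}\rfloor\leqslant m_i$ eigenvectors of $L_i$. Then $P_i(\mu)\leqslant\pi^2(k_i-1)^3/(nm_i^2)\leqslant C^2/r_i$, and $M=\sum_ik_i\geqslant c\mathscr R_1$.

On a grid, the line graph has at most $qr+3q\leqslant2qr$ links. So $\M^+(C)$ contains every vector whose differences across links are at most $C/r$ in absolute value. Let $x=\min\{y^{-1/3},y^{-1/4}\}$, so that $\mathscr R_2=1+q/\max\{x,x^2\}$, and $rx\geqslant1$ because $y\leqslant r^3$. Let $h=\lceil K_0rx\rceil$ for a large absolute constant $K_0$. If $h>kr$, then $\mathscr R_2$ is bounded, and the single constant vector $\phi_1=\one/\sqrt N$ suffices.

Otherwise, every ball of radius $h/2$ or $2h$ in the line graph contains between $c(h+h^2/r)$ and $K(h+h^2/r)$ segments. A maximal set of centers at mutual distances exceeding $2h$ thus has at least $cN/(h+h^2/r)$ elements, and at least one. This number is at least a constant multiple of $\mathscr R_2$. For each center, normalize the function $(1-\operatorname{dist}(\cdot,\text{center})/h)_+$ to unit length. The resulting $\phi_j$ have disjoint, non-adjacent supports. Squared differences of $\mu$ across links are then at most
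\[
\frac K{nh^2(h+h^2/r)}\leqslant\frac{Ky}{K_0^3nr^3}\leqslant\frac{C^2}{r^2},
\]
as required.

\smallskip
(iv) We vary only road $i$. For $\mu=0$, the laws with $\sigma_i^2=1$ and $\sigma_i^2=1+m_i^{-1/2}$ have Kullback--Leibler divergence at most $1/4$. Le Cam's two-point bound \cite{TSY} gives the term $r_i^{-1/2}$.

For the other term we hide noise in the mean, as in \cite{WBCL}. Let $v=\min\{1,nC^2/(8r_i^2)\}$. The data have the same law in the following two cases: $\mu=0$ and $\sigma_i^2=1+v$; or $\mu_i\sim\mathscr N(0,vI/n)$ and $\sigma_i^2=1$. In the second case $\E\,r_iP_i(\mu)=2r_i^2v/n\leqslant C^2/4$, so $\mu\in\M(C)$ with probability at least $3/4$. Let $\pi_0$ be the common probability that $\check\sigma_i^2>1+v/2$. An error of at least $v/2$ has probability at least $1-\pi_0$ in the first case, and at least $\pi_0-1/4$ for some $\mu\in\M(C)$ in the second. One of these numbers is at least $3/8$.
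\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
All order symbols are uniform in $\lambda\in\Lambda$, and constants may depend on $G$ and $\theta$. Let $H_i=H_i(\lambda)=(I+\lambda L_i/n)^{-1}$. As in Lemma~\ref{lem:spec}(a) and \eqref{eq:bias},
\[
\tr H_i\leqslant1+m_i\sqrt{n/\lambda_-}=o(m_i),\qquad n\|(I-H_i)\mu_i\|^2\leqslant\lambda_+C^2/(4r_i)=o(m_i).
\]
Also $\|H_i\xi_i\|^2\leqslant\xi_i^\top H_i(\lambda_-)\xi_i=o_P(m_i)$, and $\|\xi_i\|^2/m_i\to1$ in probability. Hence $\sup_\Lambda\|\tilde\theta(\lambda)-\theta\|=o_P(1)$.

Apply Lemma~\ref{lem:pert} with $Q=\bar L$ and $\theta'=\tilde\theta(\lambda)$, and Lemma~\ref{lem:chain} with $R_0=1$. Then $\bar\delta=o_P(1)$, $V=O_P(1)$, and $\Err=o_P(1)R+O_P(1)R^{3/4}$. Write $\Err'$ for any term of the form $o_P(1)R+O_P(1)R^{7/8}$. Let $U=n\Sigma$, $s=\xi^\top U\xi$ and $\bar\sigma^2=\sum_im_i\sigma_i^2/N$, so that $s/N=\bar\sigma^2+o_P(1)$. By Lemma~\ref{lem:spec}, $d=O(R)$, $d=o(N)$ and $(U\xi)^\top A(U\xi)\leqslant K\xi^\top B\xi=O_P(1)R$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:pert} give $|\xi^\top U(\hat f-f)|\leqslant O_P(1)\sqrt{R\Err}$, and so $\xi^\top U\hat f=\sum_i\sigma_i^2d_i+\Err'$.

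Let $\tilde\Gamma$ be $n$ times the criterion of the theorem. Its numerator is $(\xi-\hat f)^\top U(\xi-\hat f)$, and as in \eqref{eq:ident},
\begin{equation}\label{eq:unw}
(1-\hat d/N)^2(\tilde\Gamma-s)=\hat f^\top U\hat f+2\sum_i(\bar\sigma^2-\sigma_i^2)d_i+\Err'.
\end{equation}
By Lemma~\ref{lem:spec}(a) and a Riemann sum, $|d_i-m_i\varphi(\lambda\sigma_i^2/n)|\leqslant3$, where $\varphi(t)=\int_0^1(1+4t\sin^2(\pi x/2))^{-1}\,{\rm d}x$. As $\varphi$ is decreasing and $\sum_im_i(\bar\sigma^2-\sigma_i^2)=0$,
\[
\sum_im_i(\bar\sigma^2-\sigma_i^2)\varphi(\lambda\sigma_i^2/n)=\sum_im_i(\bar\sigma^2-\sigma_i^2)\big(\varphi(\lambda\sigma_i^2/n)-\varphi(\lambda\bar\sigma^2/n)\big)\geqslant0 .
\]
Since $\|\hat f\|^2=R+\Err'$, the right side of \eqref{eq:unw} lies between $cR-|\Err'|$ and $KR+|\Err'|$. Comparing $\tilde\lambda$ with the minimizer of $R$ gives $R_{\bar L}(\tilde\lambda)=O_P(\min_\Lambda R_{\bar L})$, and Lemma~\ref{lem:pert} transfers this bound to the loss. For the last claim, \eqref{eq:bias} and Lemma~\ref{lem:spec}(a) give $R_{\bar L}(n^{1/3}r^{4/3})=O((nr)^{1/3})$; divide by $nN$.
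\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $m=r+1$, $t=\lambda/n\geqslant1$ and $H=(I+t\bar L)^{-1}$, where $\bar L$ is the Laplacian of the path on $2m$ vertices. The entries of $H$ are nonnegative and $H\one=\one$. Let $v$ be the image under $H$ of the indicator of road~2. Then $(I-H_1)\one$ consists of the first $m$ entries $v(1),\dots,v(m)$ of $v$. By symmetry $v(m+1)=1-v(m)$, so row $m$ of the equation defining $v$ reads
\[
(1+3t)v(m)=t+tv(m-1)\geqslant t.
\]
Thus $\|(I-H_1)\one\|\geqslant1/4$. Since $0\preceq I-H_1\preceq I$, we conclude that $\tilde\sigma_1(\lambda)\geqslant\frac14\sqrt{n/m}-\|\xi_1\|/\sqrt m$ for all $\lambda\geqslant n$. The right side tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:skew}]
The choice $Q=\bar L$, $\lambda=\infty$ shows that $R_*=1$, and $\rho\to0$ follows. Let $m=r+1$ and $\theta'=\hat\theta$. From $Q\one=0$ we get $\one^\top W\hat A=\one^\top W$, and hence, for all $Q$ and $\lambda$,
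\[
\one^\top W\hat f=\one^\top W\xi=\sqrt m\sum_i\frac{z_i}{1+u_i}.
\]
In the notation of Lemma~\ref{lem:var}, $u_i=\xi_i^\top M_i\xi_i-1$ and $\max_i|u_i|=o_P(1)$. The pairs $(u_i,z_i)$ are independent, with $\E u_iz_i=\kappa_3\tr M_i/\sqrt m=\kappa_3/\sqrt m$ and $\E u_i^2(1+z_i^2)\leqslant K/r$. Expanding $(1+u_i)^{-1}=1-u_i+O(u_i^2)$ gives
\[
\sum_i\frac{z_i}{1+u_i}=-\frac{\kappa_3q}{\sqrt m}+O_P\Big(\sqrt q+\frac qr\Big)=-\frac{q}{\sqrt m}\big(\kappa_3+o_P(1)\big).
\]
Finally $\|W\one\|^2=qm(1+o_P(1))$, and $\|\hat f\|^2\geqslant(\one^\top W\hat f)^2/\|W\one\|^2$.
\end{proof}

\end{document}
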